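# Uniform Consistency of the Mixture Maximum Likelihood Estimator under a Monotone Likelihood Ratio, with the Sharp Rate $n^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a mixture likelihood over all mixing distributions produces a fitted distribution function for the observations. We ask which kernels make this fit consistent uniformly in the mixing distribution. A monotone likelihood ratio suffices, with no condition on identifiability, smoothness, support or tails. For every such kernel, every maximizer is within $Cn^{-1/4}$ of the truth in Kolmogorov distance, with high probability and with an absolute constant $C$. For arbitrary data there is an inequality of Marshall's type with a cube root. Both exponents are sharp, already for a single fixed kernel.

*Some key words:* Empirical Bayes; Marshall's lemma; monotone likelihood ratio; semiparametric maximum likelihood; triangular arrays.

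## 1. Introduction

This paper concerns the worst-case behavior of plug-in estimation in the nonparametric empirical Bayes model. Latent variables $\theta_i$ are drawn independently from an unknown $G$, and we observe $Y_i\sim f(\cdot\mid\theta_i)$, $i=1,\dots,n$. Greenshtein and Ritov (2026) advocate estimating $\eta_G=E_G\eta(\theta)$ by $\eta_{\hat G}$, where $\hat G$ is any semiparametric maximum likelihood estimator (SPMLE).

The most favorable functionals have the form $\eta(\theta)=E_\theta h(Y)$, with $h$ of bounded variation. They are identified even when $G$ is not. Their plug-in error is controlled by the Kolmogorov distance $\|F_{\hat G}-F_G\|$, where $F_G$ is the distribution function of $Y$. Yet even these functionals can be estimated badly.

**Example 1.** Greenshtein and Ritov (2026, Example 4) describe two triangular arrays in which $G$ spreads out so fast that the observations are isolated. In the first, the kernel is Poisson. The fit is inconsistent in total variation, but after rescaling it has the correct weak limit. In the second, the kernel generates star-shaped distributions, and even the weak limit is wrong.

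What property of the kernel separates these cases? When it holds, how large can the error be?

We show that a monotone likelihood ratio (MLR) excludes the second behavior along every array, whereas stochastic ordering does not. Under MLR, for all data sets and all $G$,
$$\|F_{\hat G}-F_G\|\le 80\,\|F_n-F_G\|^{1/3},$$
where $F_n$ is the empirical distribution function. For an i.i.d. sample, the worst-case error over MLR kernels and mixing distributions has exact order $n^{-1/4}$. So the plug-in is uniformly consistent, but it can be polynomially worse than the sample mean of $h(Y_i)$.

Marshall (1970) proved $\|F_{\hat G}-F_G\|\le\|F_n-F_G\|$ for the kernel $U(0,\theta)$, that is, for the Grenander estimator. Dümbgen, Rufibach and Wellner (2007) gave an analogue for least squares estimation of a convex density. These proofs use the explicit form of the estimator. The general theory of convex models (Pfanzagl, 1988; van de Geer, 2000; Patilea, 2001) controls the Hellinger distance. By Example 1, that distance need not tend to zero uniformly in $G$. We borrow from this theory the device of dividing by the average of the true and fitted densities.

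The closest work is that of Han, Martínez León and Qian (2026). They prove nearly parametric *local* Hellinger bounds, uniformly in $G$, for the normal and Poisson kernels. Like them, we compare $\hat G$ with a local perturbation of itself. They control the cost of localizing by analytic inequalities special to those two kernels, and note that a general version is unavailable. We instead construct a scale on which to localize from the posterior distributions, using only their order.

## 2. Preliminaries

### 2.1 Basic definitions

The sample space and the parameter space $\Theta$ are Borel subsets of $\mathbb R$. The kernel $f(y\mid\theta)$ is a jointly measurable family of densities with respect to a $\sigma$-finite measure $\mu$, and $f_G=\int f(\cdot\mid\theta)\,dG(\theta)$.

**Assumption 1 (MLR).** If $y<y'$ and $\theta<\theta'$, then
$$f(y\mid\theta')f(y'\mid\theta)\le f(y\mid\theta)f(y'\mid\theta').$$

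An SPMLE is a distribution on $\Theta$ at which $\prod_i f_G(Y_i)$ attains a finite, positive maximum. Our statements hold simultaneously for all SPMLEs.

Write $p=f_G$ and $\hat p=f_{\hat G}$, with laws $P,\hat P$ and distribution functions $F,\hat F$. Let $P_n$ be the empirical law, and put
$$\varepsilon=\|F_n-F\|,\qquad m=\frac{p+\hat p}{2},\qquad u=\frac{\hat p-p}{\hat p+p}.$$
Thus $\hat p=(1+u)m$ and $p=(1-u)m$. We write $Qh=\int h\,dQ$, and $\|h\|_P$ for the $L_2(P)$ norm. The letters $c,C$ denote positive absolute constants.

Differentiating the likelihood toward a point mass gives the usual conditions (Lindsay, 1983):
$$D(\theta):=1-P_n\frac{f(\cdot\mid\theta)}{\hat p}\ge0\quad\text{for all }\theta,\qquad D=0\quad\hat G\text{-a.e.}\tag{1}$$
Our main upper bound, Theorem 1, uses no other property of $\hat G$. Integrating (1) gives $P_n(m/\hat p)\le1$. Hence $\mathcal S=\{0<m<\infty\}$ carries $P_n$, as well as $P$ and $\hat P$.

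Let $V(h)$ be the total variation of $h$, and $V(h;I)$ its variation on $I$. A function of bounded variation on a subset of $\mathbb R$ extends to $\mathbb R$ with the same variation and supremum norm. For probability measures $Q,Q'$ with distribution functions $F_Q,F_{Q'}$,
$$|(Q-Q')h|\le V(h)\,\|F_Q-F_{Q'}\|.\tag{2}$$

### 2.2 A standard empirical process bound

**Lemma 1.** *Let the $Y_i$ be i.i.d. from $P$. Let $K\ge1$ and $(K/n)^{1/3}\le\sigma\le1$. With probability at least $1-e^{-n\sigma^2}$,*
$$|(P_n-P)v|\le C\sigma(\|v\|_P+\sigma)\quad\text{for all $v$ with }|v|\le2,\ V(v)\le K.$$

*Proof.* The class is closed under multiplication by constants in $[0,1]$. It therefore suffices to show $Z\le C\sigma^2$, where $Z$ is the supremum of $|(P_n-P)v|$ over members with $\|v\|_P<\sigma$. Pointwise approximation by rational step functions reduces this to a countable supremum.

Monotone functions into $[0,1]$ have $L_2(P)$ bracketing entropy at most $C/x$ at scale $x$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Our class thus has entropy at most $CK/x$, and its entropy integral up to $\sigma$ is $J\le C\sqrt{K\sigma}$. Their Lemma 3.4.2 gives
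$$EZ\le C\{J/\sqrt n+J^2/(n\sigma^2)\}\le C\sigma^2 .$$
By Bousquet (2002), $Z\le2EZ+C(\sigma\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$. Take $x=n\sigma^2$. ∎

### 2.3 Overview

1. Section 3 gives models satisfying Assumption 1, including models of nonresponse. It also shows that two natural relaxations fail.
2. Section 4.1 measures distance in the sample space by how far the posterior moves. On this scale, posteriors have exponential tails under every MLR kernel.
3. Sections 4.2 and 4.3 localize the likelihood to a window of length $L$. This costs $1/L$, and the random error within the window is $(L/n)^{1/3}$. Balancing the two gives Theorem 1.
4. Theorem 2, in Section 4.4, shows that both exponents in Theorem 1 are sharp.
5. Section 4.5 obtains a nearly parametric rate for the Poisson and normal kernels.

## 3. Examples

**Example 2 (truncation and censoring).** Assumption 1 holds for natural exponential families, such as the Poisson, binomial, geometric and normal, and for location families with a log-concave density (Karlin, 1968). It is preserved when an interval of outcomes is merged into one censored outcome.

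It is also preserved by truncation to any set $A$, which multiplies the kernel by $1_A(y)/P_\theta(A)$. As in Greenshtein and Ritov (2026, Section 4.2), the truncated likelihood is a mixture likelihood in $dG^A\propto P_\theta(A)\,dG$. These reweighted distributions form a convex set containing all point masses on $\{\theta:P_\theta(A)>0\}$. So (1) holds for the truncated kernel.

**Example 3 (repeated contact attempts).** Consider their Example 2 with two possible answers. A subject responds at each attempt with probability $\pi$, gives answer 1 with probability $q$, and is abandoned after $\kappa$ attempts. The density is affine in $q$, so restricting to $q\in\{0,1\}$ leaves the family of mixtures unchanged. Order the outcomes (answer, attempt) as
$$(1,1)<\dots<(1,\kappa)<\text{nonresponse}<(2,\kappa)<\dots<(2,1).$$
List first the parameters with $q=1$ by decreasing $\pi$, and then those with $q=0$ by increasing $\pi$. Within each group the kernel is a censored geometric. Across groups, the left side of the inequality in Assumption 1 is zero. This unidentifiable model is therefore MLR for every $\kappa$.

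**Example 4 (stochastic order is not enough).** This is a version of the second array in Example 1. The underlying inconsistency is classical (Barlow et al., 1972). For $y,\theta\in\{1,\dots,k\}$, let
$$f(y\mid\theta)=\frac\theta k\,1\{y=\theta\}+\frac1k\,1\{y>\theta\}.$$
Then $P_\theta(Y\le y)=(y/k)1\{\theta\le y\}$, so the family is stochastically increasing. Take $G=\delta_1$, which makes $Y$ uniform, and let $k/n^2\to\infty$. With probability tending to one, the $Y_i$ are distinct and exceed $\sqrt k$. By (1) at $\theta=Y_i$,
$$\frac{Y_i}{nk}\le\hat p(Y_i)\le\frac{Y_i\,\hat G\{Y_i\}+1}{k}.$$
Hence $\hat G\{Y_i\}\ge1/n-1/\sqrt k$, and $\hat G$ approaches $P_n$ in total variation. It follows that $\hat F(y)=(y/k)^2+o_P(1)$ uniformly on the sample space, and $\|\hat F-F\|\to1/4$.

**Example 5 (a product of MLR kernels is not enough).** Section 5 of Greenshtein and Ritov (2026) proposes adjoining a covariate as an extra Poisson coordinate. Let $X\sim B(2,q)$ and $N\sim Po(\lambda)$ be independent given $(q,\lambda)$. Suppose $q\equiv1/2$ and $\lambda$ is uniform on $(0,k)$. Fix $n$ and let $k\to\infty$, so that the $\sqrt{N_i}$ move apart.

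Let $A_i$ be the set of $(q,\lambda)$ for which $\sqrt{N_i}$ is the nearest of these points to $\sqrt\lambda$. The Poisson likelihood, divided by its maximum, is at most $\exp\{-(\sqrt{N_i}-\sqrt\lambda)^2\}$. So the $i$th likelihood factor, divided by its maximum, is at most $\int_{A_i}b_i(q)\,d\hat G+o_P(1)$. Here $b_i\le1$ is the normalized binomial likelihood, which equals one only at $q=X_i/2$.

At an SPMLE the product of these factors is at least $n^{-n}$. By the arithmetic–geometric mean inequality, each $A_i$ receives mass tending to $1/n$, concentrated near $q=X_i/2$. The fitted probability of $X=1$ thus tends to half its sample frequency. For large $n$ this is near $1/4$, while the truth is $1/2$.

## 4. On the distance between the fitted and the true distribution

Assumption 1 is in force from now on. In Sections 4.1 and 4.2, the data and $G$ are arbitrary.

### 4.1 The length of the posterior path

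Let $M=(G+\hat G)/2$. Write $d\hat G=(1+\phi)\,dM$ and $dG=(1-\phi)\,dM$, where $|\phi|\le1$.

We may assume that $M$ has no atoms. Indeed, replace $\theta$ by $\omega\in(0,1)$, the kernel by $f(y\mid M^{-1}(\omega))$, and $\hat G,G$ by the laws with densities $1\pm\phi(M^{-1}(\omega))$. This preserves $p$, $\hat p$, Assumption 1 and (1).

For $y\in\mathcal S$, let $\Pi_y$ be the posterior of $\theta$ under the prior $M$. Then $u(y)=\Pi_y\phi$. Let $s(y)$ be the smallest median of $\Pi_y$.

Suppose $g_1,g_2\ge0$ and $\{g_1>0\}$ lies to the left of $\{g_2>0\}$. Integrating Assumption 1 gives
$$(\Pi_{y'}g_1)(\Pi_yg_2)\le(\Pi_yg_1)(\Pi_{y'}g_2),\qquad y<y'.\tag{3}$$
In particular, $\Pi_y$ is stochastically increasing in $y$.

Put $d(y,y')=\sup_A|\Pi_y(A)-\Pi_{y'}(A)|$, and define
$$\Lambda(y,y')=\sup\sum_i d(y_{i-1},y_i)\in[0,\infty],$$
where the supremum is over finite monotone chains in $\mathcal S$ from $y$ to $y'$. This length is additive over adjacent intervals.

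**Lemma 2.** *For $y<y'$ in $\mathcal S$,*
$$\Pi_y\{\theta\ge s(y')\}\le e^{-\Lambda(y,y')},\qquad\Pi_{y'}\{\theta\le s(y)\}\le e^{-\Lambda(y,y')}.$$

*Proof.* Let $A$ be a left half-line and $d=d(y,y')$. We first show that
$$\Pi_{y'}(A)\Pi_y(A^c)\le(1-d)\,\Pi_y(A)\Pi_{y'}(A^c).\tag{4}$$
Assume $d>0$. The ratio of the two posterior densities is monotone, so $d=\Pi_y(B)-\Pi_{y'}(B)$ for some left half-line $B$.

If $A\subset B$, apply (3) to the indicators of $A$ and $B\setminus A$. This gives
$$\Pi_{y'}(A)\le\Pi_y(A)\frac{\Pi_{y'}(B)}{\Pi_y(B)}\le(1-d)\Pi_y(A).$$
If $A\supset B$, the same argument from the right gives $\Pi_y(A^c)\le(1-d)\Pi_{y'}(A^c)$. In either case stochastic ordering bounds the remaining factor, which proves (4).

If the left side of (4) is positive, then $0<\Pi_x(A)<1$ for all $x\in\mathcal S\cap[y,y']$. We may then multiply the inequalities (4) for the odds of $A$ along any chain. Since $1-d\le e^{-d}$, inequality (4) holds with $e^{-\Lambda(y,y')}$ in place of $1-d$. This is also true, trivially, when the left side is zero. Now take $A=(-\infty,s(y')]$ and $A=(-\infty,s(y)]$. ∎

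Fix $t\in\mathcal S$ and $L\ge12$, and put
$$r(y)=\Lambda(t,y),\qquad\rho(y)=e^{-r(y)/L}.$$
The next lemma reproduces the weight $\rho$ by a weight on the parameter space.

**Lemma 3.** *There is a measurable function $\psi(\theta)\in[0,1]$ such that $w(y)=\Pi_y(\psi\phi)$ satisfies*
$$|w-\rho u|\le6\rho/L\quad\text{on }\mathcal S,\qquad V(w)\le5L.$$

*Proof.* Let $H_y=[s(y),\infty)$ for $y>t$, let $H_y=(-\infty,s(y)]$ for $y<t$, and let $H_t=\mathbb R$. Define
$$z(\theta)=\sup\{r(y):\theta\in H_y\},\qquad\psi=e^{-z/L}.$$
We show that $z$ is close to $r(y)$ under $\Pi_y$.

*Upper tail.* Suppose $r(y)<\infty$ and $x\ge0$. The set $\{z>r(y)+x\}$ is the union of the $H_{y'}$ with $r(y')>r(y)+x$. If such a $y'$ exceeds $t$, then $y'>y$ and $\Lambda(y,y')>x$. Lemma 2 gives $\Pi_y(H_{y'})\le e^{-x}$. These half-lines are nested, so their union obeys the same bound. Points $y'<t$ are treated symmetrically. Thus $\Pi_y\{z>r(y)+x\}\le2e^{-x}$.

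*Lower tail.* We claim that $\Pi_y\{z\le a\}\le e^{a+1-r(y)}$ for $a\ge0$. We may assume $r(y)>a+1$. Choose $b\in(a+1,r(y))$ and a chain from $t$ to $y$ whose sum exceeds $b$. Let $y'$ be the first point at which the partial sum exceeds $a$. Each step is at most one, so $r(y')>a$ and $\Lambda(y',y)>b-a-1$. Since $\{z\le a\}\subset H_{y'}^c$, Lemma 2 gives the bound $e^{a+1-b}$. Let $b\uparrow r(y)$.

If $r(y)=\infty$, it follows that $\psi=0$ almost surely under $\Pi_y$, so $w(y)=\rho(y)=0$. Otherwise $\Pi_y\{|z-r(y)|>x\}\le5e^{-x}$, and
$$\Pi_y|\psi-\rho(y)|\le\rho(y)\,\Pi_y\big(e^{|z-r(y)|/L}-1\big)\le\frac{5\rho(y)}{L-1}\le\frac{6\rho(y)}L.$$
This proves the first assertion.

*Variation.* Put $w_a(y)=\Pi_y(\phi1\{z\le a\})$, so that $w=L^{-1}\int_0^\infty w_ae^{-a/L}\,da$. Since $|w_a(y)-w_a(y')|\le2d(y,y')$, the variation of $w_a$ on $\{r\le a\}$ is at most $4a$.

Next let $R=\{y>t:r(y)>a\}$ and $H=\bigcup_{y\in R}H_y$. If $R$ is nonempty, $H$ is a right half-line lying to the right of $\{z\le a\}$. On $R$, the function $\Pi_y(H)$ is nondecreasing with values in $[1/2,1]$. By (3), the two ratios
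$$\Pi_y(\phi^{\pm}1\{z\le a\})\big/\Pi_y(H)$$
are nonincreasing, and their sum is at most one. Since $w_a$ is their difference multiplied by $\Pi_y(H)$, we get $V(w_a;R)\le2$. The same holds to the left of $t$.

The two transitions between the three regions add at most $4$. Hence $V(w_a)\le4a+8$, and $V(w)\le4L+8\le5L$. ∎

### 4.2 A local likelihood inequality

Define the local discrepancy $\delta\ge0$ by $\delta^2=\int\rho u^2m\,d\mu$.

**Lemma 4.** *There is a function $v$ with $|v|\le2$, $V(v)\le34L$ and $\|v\|_P\le3(\delta+6/L)$ such that*
$$\delta^2\le24\delta/L+(P_n-P)v.$$

*Proof.* Take $v=w/\max(1+u,1/2)$.

By (1), $\int\psi D\,d(G-\hat G)\ge0$, that is, $\int\psi\phi D\,dM\le0$. Writing out $D$ gives
$$\int wm\,d\mu\le P_n\frac{w}{1+u}.$$
Where $u<-1/2$, Lemma 3 and $L\ge12$ give $w\le0$. So $w/(1+u)\le v$ at every observation. Subtracting $Pv=\int v(1-u)m\,d\mu$, we obtain
$$(P_n-P)v\ge\int w\,q(u)\,m\,d\mu,\qquad q(u)=\begin{cases}2u/(1+u),&u\ge-1/2,\\2u-1,&u<-1/2.\end{cases}$$
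For $u\ne0$ we have $1\le q(u)/u\le4$. Lemma 3 then gives $wq(u)\ge\rho u^2-24\rho|u|/L$. The asserted inequality follows because $\int\rho|u|m\,d\mu\le\delta$.

The bounds on $|v|$ and $\|v\|_P$ follow from $|v|\le2|w|\le2$, $p\le2m$ and Lemma 3.

For the variation, note that $1/\max(1+u,1/2)$ is $4$-Lipschitz in $u$. Also $|u(y)-u(y')|\le2d(y,y')$ and $|w|\le3\rho/2$. Therefore
$$|v(y)-v(y')|\le2|w(y)-w(y')|+12\min\{\rho(y),\rho(y')\}\,d(y,y').$$
Sum this along a chain containing $t$. On each side of $t$, the terms $\min\{\rho(y),\rho(y')\}\,d(y,y')$ add up to at most $\int_0^\infty e^{-x/L}dx=L$. Hence $V(v)\le10L+24L$. ∎

To pass from local accuracy to the distribution function, we use the self-consistency of the SPMLE. Given $s,t\in\mathbb R$, put
$$B(y)=\int_{\theta>s}f(y\mid\theta)\,d\hat G\quad(y\le t),\qquad B(y)=\int_{\theta\le s}f(y\mid\theta)\,d\hat G\quad(y>t).$$

**Lemma 5.** *For any $s,t$ and any interval $J$ containing $t$,*
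$$|\hat F(t)-F(t)|\le\int_J|\hat p-p|\,d\mu+3\varepsilon+\int_{J^c}B\,d\mu+P_n\big(1_{J^c}B/\hat p\big).$$

*Proof.* Let $\tau(y)$ be the posterior probability of $\{\theta\le s\}$ under $\hat G$. It is nonincreasing where defined. Extend it to a nonincreasing function from $\mathbb R$ to $[0,1]$. By (1), $P_n\tau=\hat G(-\infty,s]=\hat P\tau$.

With $g=1_{(-\infty,t]}-\tau$, we therefore have
$$\hat F(t)-F_n(t)=(\hat P-P)(g1_J)+(P-P_n)(g1_J)+(\hat P-P_n)(g1_{J^c}).$$
Here $|g|\le1$ and $V(g1_J)\le2$, and $|g|=B/\hat p$ wherever $0<\hat p<\infty$. Apply (2) to the middle term, and add $|F_n(t)-F(t)|\le\varepsilon$. ∎

### 4.3 Uniform consistency

**Theorem 1.** *Let the kernel satisfy Assumption 1.*

*(a) For every data set, every SPMLE $\hat G$ and every $G$,*
$$\|F_{\hat G}-F_G\|\le80\,\|F_n-F_G\|^{1/3}.$$

*(b) Let the data be i.i.d. from $f_G$, and let $x\ge n^{-1/4}$. With probability at least $1-e^{-nx^2}$, every SPMLE satisfies*
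$$\|F_{\hat G}-F_G\|\le Cx .$$
*On the same event, $|\eta_{\hat G}-\eta_G|\le CV(h)x$ for every $\eta(\theta)=E_\theta h(Y)$ with $h$ of bounded variation. The constant depends on neither the kernel nor $G$.*

*Proof.* Both laws are carried by $\mathcal S$, so it suffices to bound $|\hat F(t)-F(t)|$ for $t\in\mathcal S$. Use Lemma 5 with $s=s(t)$ and with $J$ the smallest interval containing $\{r\le L\}$.

On $J\cap\mathcal S$ we have $\rho\ge e^{-1}$, so
$$\int_J|\hat p-p|\,d\mu=2\int_J|u|m\,d\mu\le4\delta.$$
On $\mathcal S\setminus J$, the inequality $\hat G\le2M$ and Lemma 2 give $B\le2me^{-L}$. Since $\int m\,d\mu=1$ and $P_n(m/\hat p)\le1$, we conclude that
$$|\hat F(t)-F(t)|\le4\delta+3\varepsilon+4e^{-L}.\tag{5}$$

(a) Lemma 4 and (2) give $\delta\le24/L+\sqrt{34L\varepsilon}$. So for every $L\ge12$,
$$\|\hat F-F\|\le97/L+24\sqrt{L\varepsilon}+3\varepsilon.$$
If $0<\varepsilon\le1/27$, take $L=4\varepsilon^{-1/3}$. If $\varepsilon=0$, let $L\to\infty$. If $\varepsilon>1/27$, the assertion is trivial.

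(b) We may assume $x\le1/12$. Take $L=1/x\le n^{1/4}$, and apply Lemma 1 with $K=34L$ and $\sigma=4/L$. The resulting event has probability at least $1-e^{-nx^2}$, and it depends on neither $t$ nor $\hat G$.

On this event Lemma 4 gives $\delta^2\le CL^{-1}(\delta+L^{-1})$, and hence $\delta\le C/L$. Also $\varepsilon\le C/L$, because indicators of half-lines belong to the class in Lemma 1. Now use (5). The assertion about functionals follows from (2). ∎

Since $\sum_ne^{-\sqrt n}<\infty$, the error is almost surely $O(n^{-1/4})$ along any triangular array of MLR kernels and mixing distributions.

Part (a) involves no sampling assumption. It therefore covers fixed latent parameters and dependent observations. It also covers contamination: replacing a fraction $\alpha$ of the data by arbitrary values gives an error of at most $80(\varepsilon+\alpha)^{1/3}$, with $\varepsilon$ computed from the original data.

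### 4.4 The exponents are sharp

Consider the MLR kernel
$$f(y\mid\theta)=1\{\theta\le y<\theta+1\},\qquad\theta\in\mathbb R.$$
This is uniform deconvolution; see Groeneboom and Jongbloed (2025), where the telescoping structure used below also appears. An SPMLE exists, because the vector $(f(Y_i\mid\theta))_i$ takes finitely many values. Identifying $G$ with its distribution function, we have $f_G(y)=G(y)-G(y-1)$.

For a large integer $L$, let $p_0=1/(3L)$ and
$$G=\tfrac13\delta_0+\tfrac13\delta_L+p_0\sum_{j=0}^{L-1}\delta_{j+1/4}.$$
Define the nonrandom functions
$$h_x=1_{[1/4,x)}-1_{[L+1/4,L+x)},\qquad h=4\int_{1/2}^{3/4}h_x\,dx,\qquad\eta(\theta)=E_\theta h(Y).$$
Then $V(h)\le4$, so $\|\hat F-F\|\ge|\eta_{\hat G}-\eta_G|/4$.

**Theorem 2.** *For this kernel, mixing distribution and functional:*

*(a) For every large $L$ there is a data set with $\|F_n-F_G\|\le L^{-3}$ on which every SPMLE satisfies $\eta_G-\eta_{\hat G}\ge c/L$.*

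*(b) There is a sequence $L=L_n$ such that, for i.i.d. data from $f_G$, with probability tending to one every SPMLE satisfies $\eta_G-\eta_{\hat G}\ge cn^{-1/4}$.*

The mechanism is as follows. Noise makes $D$ fluctuate between the light atoms. As $D\ge0$, these fluctuations force its average to be positive. A telescoping sum then transfers the total of these $L$ small effects to the two heavy ends.

Put $I_j=[j+1/2,j+3/4]$ and $I=\bigcup_{j=1}^{L-1}I_j$. Note that $p=p_0$ on $I$. Let $\Delta^2=\int u^2m\,dy$.

**Lemma 6.** *For any data in $[0,L+1)$, we have $V(u;[0,L+1))\le20L$ and*
$$\Delta^2+\tfrac12\int D\,dG\le(P_n-P)u.\tag{6}$$
*Suppose also that $L$ is large and $\Delta\le\gamma/L$, with $\gamma\le1/200$. Then, for $1\le j\le L-1$,*
$$p_0/2\le\hat p\le2p_0\ \text{ on }I_j,\qquad V(\hat p;I_j)\le64\gamma/L,\tag{7}$$
*and*
$$3(\eta_G-\eta_{\hat G})\ge4\int_ID\,d\theta-3L\int D\,dG-C(\varepsilon+L^{-2}).\tag{8}$$

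*Proof.* On $[0,L+1)$, the density $p$ is a step function with four jumps, and $p\ge p_0$. Also $V(\hat p)\le2$ and $|\partial u/\partial\hat p|\le2/p_0=6L$. So the variation of $u$ there is at most $12L+8$.

Next, $\int D\,dG=P_n\{2u/(1+u)\}\le2P_nu$, while $Pu=-\Delta^2$. This proves (6).

The identity $(\hat G-G)(y)=\sum_{j\ge0}(\hat p-p)(y-j)$ shows that the integral of $|\hat G-G|$ over any unit interval is at most $\int|\hat p-p|\le2\gamma/L$. Since $\hat G$ is monotone,
$$|\hat G(y)-G(y)|\le16\gamma/L\quad\text{if $y$ is at distance at least $1/8$ from every atom of }G.\tag{9}$$
Applying (9) on $I_j$ and $I_{j-1}$ gives (7).

Apply (9) also at $-1/8$, $1/8$, $7/8$, $L-7/8$, $L-1/8$ and $L+1/8$. By monotonicity, on both $[1/4,3/4]$ and $[L+1/4,L+3/4]$ the function $\hat p-1/3$ has supremum norm and variation at most $C/L$. Hence, for $x\in[1/2,3/4]$,
$$V(h_x/\hat p-3h_x)\le C/L.\tag{10}$$

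Let $d\lambda=dP_n/\hat p$. Then $D(\theta)=1-\lambda[\theta,\theta+1)$, and
$$S(x):=\sum_{j=0}^{L-1}D(x+j)=L-\lambda[x,x+L).$$
Since $\int h_x\,dy=0$,
$$S(x)-S(1/4)=\lambda h_x=(P_n-\hat P)(h_x/\hat p).$$
By (2), (10) and $\|F_n-\hat F\|\le\varepsilon+1/L$, the right side is at most $3(P-\hat P)h_x+C(\varepsilon+L^{-2})$.

Finally, $D\ge0$ gives $S(1/4)\le3L\int D\,dG$ and $\int_{1/2}^{3/4}S(x)\,dx\ge\int_ID\,d\theta$. Averaging over $x\in[1/2,3/4]$ proves (8). ∎

*Proof of Theorem 2.* In each part, $\beta>0$ is a small constant that is fixed at the end. Until then, $c$ and $C$ do not depend on $\beta$.

**(a)** Let $k=\lceil L^2/\beta^2\rceil$, and cut each $I_j\subset I$ into $2k$ cells of length $b=1/(8k)$. Let $Q$ have density $p$ outside $I$. On the $i$th cell of $I_j$, give it density $2p_0$ if $i+j$ is even and $0$ otherwise. Then $F_Q-F$ vanishes outside $I$, and $\|F_Q-F\|=p_0b$.

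Take $Y_i=F_Q^{-1}((i-1/2)/n)$, so that $\|F_n-F_Q\|\le1/n$. We choose $n$ as large as needed, given $L$ and $\beta$. Then $\varepsilon\le2p_0b\le L^{-3}$.

By (6) and (2), $\Delta^2\le40Lp_0b\le C\beta^2/L^2$. So Lemma 6 applies with $\gamma=C\beta$, and (7) gives $V(u;I_j)\le C\beta$. Use (6) again, now integrating by parts on each $I_j$:
$$\tfrac12\int D\,dG\le p_0b\sum_jV(u;I_j)+20L/n\le C\beta b.$$

Let $\theta$ lie in the first half of a cell of $I_j$, with $1\le j\le L-2$. Then
$$D(\theta+b/2)-D(\theta)=\lambda[\theta,\theta+b/2)-\lambda[\theta+1,\theta+1+b/2).$$
One of these intervals has $Q$-mass $p_0b$, and the other has $Q$-mass zero. By (7), the difference is at least $b/4$ in absolute value when $n$ is large. As $D\ge0$, we get $D(\theta)+D(\theta+b/2)\ge b/4$. Hence $\int_ID\,d\theta\ge cLb$.

Now (8) gives $3(\eta_G-\eta_{\hat G})\ge(c-C\beta)Lb-CL^{-2}$. Since $Lb\sim\beta^2/(8L)$, fixing $\beta$ small proves (a).

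**(b)** Take $L=\lfloor\beta^{3/4}n^{1/4}\rfloor$. Apply Lemma 1 with $K=20L$ and $\sigma=3\beta/L$, noting that $n\sigma^2\to\infty$. Since $\|u\|_P\le\sqrt2\,\Delta$, inequality (6) shows that, with probability tending to one, every SPMLE satisfies
$$\Delta\le C\beta/L,\qquad\int D\,dG\le C\beta^2/L^2.\tag{11}$$
Thus Lemma 6 applies with $\gamma=C\beta$. It remains to bound $\int_ID\,d\theta$ from below.

Put
$$b=\beta^{1/2}/L,\qquad\nu=np_0b\sim\tfrac13\beta^{-5/2}L^2,\qquad T=\bigcup_{j=1}^{L-2}\big[j+\tfrac9{16},\,j+\tfrac{11}{16}\big].$$
For $\theta\in T$, consider the four cells
$$[\theta-b,\theta),\quad[\theta,\theta+b),\quad[\theta+1-b,\theta+1),\quad[\theta+1,\theta+1+b).$$
For large $n$ they lie in $I$. Let $N_1,\dots,N_4$ be their counts, each with mean $\nu$. Let $\lambda_1,\dots,\lambda_4$ be their $\lambda$-masses. Since $D\ge0$,
$$D(\theta+b)+D(\theta-b)\ge D(\theta+b)-2D(\theta)+D(\theta-b)=(\lambda_2-\lambda_1)+(\lambda_3-\lambda_4).\tag{12}$$

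Call $\theta$ *favorable* if $N_2,N_3\ge\nu+\sqrt\nu$ and $N_1,N_4\le\nu$. The probability of this event is the same for all $\theta\in T$. By the multinomial central limit theorem, it tends to $\pi_0=\{1-\Phi(1)\}^2/4$, where $\Phi$ is the standard normal distribution function. For two points whose cells are disjoint, the joint probability tends to $\pi_0^2$. The remaining pairs form a vanishing fraction of $T\times T$. By Chebyshev's inequality, the favorable fraction of $T$ tends to $\pi_0$ in probability.

Call $\theta$ *flat* if the variation of $\hat p$ is at most $p_0/(4\sqrt\nu)$ on both $[\theta-b,\theta+b]$ and $[\theta+1-b,\theta+1+b]$. By (7) and Fubini's theorem, these variations have integral at most $Cb\beta$ over $\theta\in T$. By Markov's inequality, the fraction of $T$ that is not flat is at most
$$Cb\beta\sqrt\nu\le C\beta^{1/4}.$$
So for small $\beta$, with probability tending to one and for every SPMLE, at least a fraction $\pi_0/2$ of $T$ is both favorable and flat.

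Fix such a $\theta$. Let $p^+$ and $p^-$ be the supremum and infimum of $\hat p$ on $[\theta-b,\theta+b]$. By (7) and flatness, $p^+\le2p_0$ and $p^+/p^-\le1+1/(2\sqrt\nu)$. Therefore
$$\lambda_2-\lambda_1\ge\frac{\nu+\sqrt\nu}{np^+}-\frac{\nu}{np^-}\ge\frac{\sqrt\nu}{2np^+}\ge\frac{b}{4\sqrt\nu}\ge\frac{c\beta^{7/4}}{L^2}.$$
The same bound holds for $\lambda_3-\lambda_4$. Integrating (12) over these $\theta$ gives $\int_ID\,d\theta\ge c\beta^{7/4}/L$.

Insert this and (11) into (8). Since $\varepsilon=O_P(n^{-1/2})=o_P(1/L)$,
$$3(\eta_G-\eta_{\hat G})\ge\frac{c\beta^{7/4}-C\beta^2-o_P(1)}{L}.$$
Fixing $\beta$ small proves (b). ∎

### 4.5 The Poisson and normal kernels

For particular kernels the rate can be better. We return to the first array of Example 1, and combine Lemma 5 with the following result of Han, Martínez León and Qian (2026, Theorems 1.1 and 1.3).

Let the kernel be $N(\theta,1)$ with $\theta\in\mathbb R$, or $Po(\theta)$ with $\theta\ge0$. Let $[a,b]$ be a fixed interval with $b-a\le1$ or $\sqrt b-\sqrt a\le1$, respectively. For every $G$, $n\ge2$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,
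$$\int_{[a,b]}(\sqrt{\hat p}-\sqrt p)^2\,d\mu\le C\,\frac{\log^5n+\log(1/\alpha)}{n}.\tag{13}$$

**Corollary 1.** *For these two kernels, every $G$ and $n\ge2$, with probability at least $1-C/n$,*
$$\|F_{\hat G}-F_G\|\le Cn^{-1/2}\log^3n.$$

*Proof.* Put $\zeta(y)=y/\sqrt2$ in the normal case and $\zeta(y)=\sqrt y$ in the Poisson case. The likelihood ratio and Chernoff bounds are
$$f(y\mid\theta)\le e^{-(\zeta(y)-\zeta(\theta))^2}f(y\mid y),\qquad P_\theta\{|\zeta(Y)-\zeta(\theta)|\ge x\}\le2e^{-x^2}.$$
Use Lemma 5 with $s=t$ and $J=\{y:|\zeta(y)-\zeta(t)|\le\sqrt{2\log n}\}$. The second bound gives $\int_{J^c}B\,d\mu\le2/n^2$. By (1), $\hat p(Y_i)\ge f(Y_i\mid Y_i)/n$, so the first bound gives $B/\hat p\le1/n$ at observations outside $J$. By the Cauchy–Schwarz inequality,
$$|\hat F(t)-F(t)|\le2\Big(\int_J(\sqrt{\hat p}-\sqrt p)^2\,d\mu\Big)^{1/2}+3\varepsilon+3/n.$$

The interval $J$ is covered by $C\sqrt{\log n}$ intervals to which (13) applies. Take $\alpha=n^{-3}$ and a union bound over $t=F^{-1}(j/n)$, $1\le j<n$. In the Poisson case, include also $t-1$ when it is nonnegative. Monotonicity extends the bound to all $t$ at a cost of $1/n$. Finally, by the Dvoretzky–Kiefer–Wolfowitz inequality, $\varepsilon\le\sqrt{\log n/n}$ with probability at least $1-2/n^2$. ∎

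## 5. Future work on smoother kernels and covariates

The kernel of Theorem 2 has an exact periodic structure, which lets small errors accumulate over a long distance. By Corollary 1, the Poisson and normal kernels lose at most logarithmic factors. We do not know whether a nearly parametric rate holds uniformly over all one-parameter exponential families, including their arbitrary truncations.

Example 5 shows that adjoining one widely dispersed covariate can destroy uniform consistency, even for a cell probability of the original response. It would be useful to find conditions on the covariate under which a version of Theorem 1 survives.
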